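# The Size of the Moore-Penrose Cramér-Rao Bound in Blind Channel Estimation, and the Cost of Pilot Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symbol sequence and a channel are estimated from their noisy convolution, the Fisher information matrix (FIM) is singular. Its Moore-Penrose inverse is the best Cramér-Rao bound (CRB) that one constraint can give. We determine the size of this bound for long random sequences, and how far pilot symbols fall short of it. With $n$ unknowns, the eigenvalues of the Moore-Penrose inverse, divided by $n$, converge in law to the squared singular values of two independent random Hankel operators. As the number $m$ of constraints then grows, the best bound on the total variance is asymptotic to $\beta^2n/m$, where $\beta>0$ does not depend on the constellation. Using $m$ scattered pilots instead loses exactly a factor $\pi^2/4$, or 3.92 dB. The proof also gives the limit law of the least singular value of a random Sylvester matrix.

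## I. Introduction

This paper evaluates the Moore-Penrose inverse $J^\dagger$ of the FIM in blind channel estimation and compares it with the CRB obtained from pilot symbols. The receiver observes $s*h$ in white noise, with both the symbols $s$ and the channel $h$ unknown. A scalar can be moved from one factor to the other, so $J$ is singular and a CRB exists only after constraints are imposed.

Li and Yeh [1] proved that $J^\dagger$ has the least eigenvalues, and hence the least trace, among the CRBs given by a minimal number of constraints. The trace statement was obtained earlier by de Carvalho, Cioffi and Slock [2], [3]. The convolution model is the running example of [1], where $J^\dagger$ is proposed as the benchmark for a pilot constraint. That paper closes by asking for a benchmark suited to several pilots. These results order the bounds but do not say how large they are. We therefore ask: *for typical symbols and a typical channel, how large is the benchmark, and how far are pilots from it?*

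Our answer concerns long i.i.d. symbol blocks and long Rayleigh channels, with $n$ unknowns in total.

1. The trace of $J^\dagger$ is of order $n$, and its rescaled spectrum has a limit law that depends only on the beginnings and ends of the two sequences (Theorem III.1).
2. With unit-modulus symbols, one interior pilot loses a limiting factor whose mean is exactly $2$ (Theorem IV.1).
3. For large $m$, the best $m$ constraints give $\beta^2n/m$ with a universal constant $\beta$, and $m$ scattered pilots give $\pi^2/4$ times as much (Theorem IV.2).

The reason is that a short filter, and not only a scalar, can almost be moved from $s$ to $h$. Such a move is detected only at the two ends of the block. These near-ambiguities dominate the error, and each pilot takes one random linear measurement of the unknown filter.

The closest earlier comparison of $J^\dagger$ with a known-coefficient constraint is made through examples in [3]. Pilot placement is optimized for a different, Bayesian, CRB in [4]. The Jacobian of convolution is a Sylvester matrix. Expansions of its inverse over polynomial roots are known [5], as is the fact that the inverse of a Bezout matrix is Hankel [6]. Deterministic norm bounds with degree-dependent constants appear in [7]. We know of no earlier result giving the order or the limit law of this inverse for long random polynomials.

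Several ideas are borrowed. Estimating a Hankel operator through rank-one pieces is classical [8]. Cutting the circle into arcs follows the localization principle of [9], and our averaging argument is modelled on the construction of an integrated density of states; see [10] for a different class of random Hankel operators. The residual formula and leave-one-out identity in Section IV-B come from [11]. The theorem there needs the stable rank to exceed $m$, which fails here, so we include a proof; related dimension-free results are in [12]. What is new is the reduction of the CRBs to random Hankel operators, and the spectral law of those operators.

Section II fixes the model and collects known tools. Section III finds the limit of $J^\dagger$. Section IV treats first a fixed number and then a growing number of constraints, and Section V concludes. Two longer proofs are in the appendices.

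### Notation

Sequences are identified with polynomials or power series, and $\ell^2(\mathbb Z)$ with $L^2$ of the unit circle under normalized measure. We write $\lambda_i$ and $\sigma_i$ for eigenvalues and singular values in decreasing order, padded with zeros. The operator norm is $\|T\|$, and $\|T\|_p^p=\sum_i\sigma_i(T)^p$. The number of singular values of $T$ exceeding $t$ is $\mathcal N(t;T)$. For $|z|<1$,
$$v_z=(1,z,z^2,\dots)^T,\qquad \kappa(z)=\|v_z\|^2=(1-|z|^2)^{-1}.$$
Positive constants $c,C$ may depend on the symbol law, but not on the lengths of the sequences.

## II. Preliminaries

Let $s=(s_0,\dots,s_N)$ and $h=(h_0,\dots,h_L)$, with $1\le L\le N$ and $n=N+L+2$. The full convolution is observed in $\mathcal{CN}(0,I)$ noise; another noise variance simply multiplies every bound. The complex FIM is
$$J=A^*A,\qquad A(a,b)=ah+sb\quad(\deg a\le N,\ \deg b\le L).$$
Using real and imaginary parts as parameters gives the same traces [3]. The CRB is local, so it ignores the discrete ambiguity of exchanging roots between $s$ and $h$.

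We evaluate the bounds at a random parameter. The taps are i.i.d. $\mathcal{CN}(0,1)$. The symbols are independent of the taps and are i.i.d. copies of a sub-Gaussian variable $\xi$ with
$$\mathsf E\xi=\mathsf E\xi^2=0,\qquad \mathsf E|\xi|^2=1,\qquad \mathsf P(\xi=0)=0.$$
This covers QPSK, higher-order PSK, square QAM and complex Gaussian symbols. Limits are taken as $L\to\infty$, with any $N\ge L$.

Almost surely the zeros of $h$ are simple, nonzero, off the unit circle, and not zeros of $s$. Then $A$ maps onto the polynomials of degree at most $N+L$, and its kernel is spanned by $u=(-s,h)$.

**Theorem II.1 (Constrained CRB).** *Let $F$ be the $m\times n$ Jacobian of the constraints, with rank $m$ and $Fu\ne0$. If the columns of $U$ are an orthonormal basis of $\ker F$, the CRB is $U(U^*JU)^{-1}U^*$. The minimum of its trace over $F$ is*
$$\mathrm{OPT}_m=\sum_{i\ge m}\lambda_i(J^\dagger).$$

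*Proof.* See [13] for the bound. The minimum follows from Poincaré separation, as in the appendix of [1]. It is attained when $\ker F$ is spanned by the $n-m$ leading eigenvectors of $J$. ∎

In particular $\mathrm{OPT}_1=\operatorname{tr}J^\dagger$. We write $\mathrm{PIL}_m$ for the trace of the CRB when $s_{k_1},\dots,s_{k_m}$ are known. The positions are deterministic and *scattered*: all distances between $0,k_1,\dots,k_m,N$ tend to infinity. Equally spaced interior pilots are an example.

**Theorem II.2 (Kac-Rice formula).** *For the Gaussian polynomial $h$, or its power series analogue, and a nonnegative weight $\Psi$,*
$$\mathsf E\sum_{h(\eta)=0}\Psi(\eta,h)=\int\frac{\mathsf E\big[|h'(z)|^2\Psi(z,h)\mid h(z)=0\big]}{\pi\,\mathsf E|h(z)|^2}\,d^2z .$$
*A Gaussian analytic function with positive variance almost surely has only simple zeros.*

*Proof.* See [14, Ch. 6] and [15, Sec. 2.4]. ∎

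**Theorem II.3 (Matrix inequalities).** *For compact operators,*
$$\sigma_{i+j-1}(S+T)\le\sigma_i(S)+\sigma_j(T),\qquad \sigma_{i+j-1}(ST)\le\sigma_i(S)\sigma_j(T).$$
*If $S,T\ge0$, then $\sum_i|\lambda_i(S)-\lambda_i(T)|\le\|S-T\|_1$ and $\|S-T\|_4^2\le\|S^2-T^2\|_2$.*

*Proof.* See [16, Chs. III and X]. ∎

**Theorem II.4 (Concentration).** *Let $x$ have i.i.d. coordinates distributed as $\xi$ or $\bar\xi$.*

*(a) If $W$ is trace class, then $\mathsf E|x^*Wx-\operatorname{tr}W|^4\le C\|W\|_2^4$.*

*(b) Suppose $\|B\|=1$, $t\geq1$ and $\|B\|_2^2+t\le m$. With probability at least $1-e^{-t}$, the sample covariance of $m$ independent copies of $Bx$ is within $C\sqrt{(\|B\|_2^2+t)/m}$ of $BB^*$ in operator norm.*

*Proof.* See [17, Lemma B.26] for (a). For (b), apply [18, Theorem 9] in the underlying real Hilbert space. ∎

## III. $J^\dagger$ for Long Sequences

Let $f$ and $g$ be independent power series with i.i.d. coefficients distributed as $\xi$ and $\mathcal{CN}(0,1)$, respectively. Define a Hankel operator on $\ell^2$ by
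$$\Gamma=\sum_{g(\eta)=0,\ |\eta|<1}\frac{v_\eta v_\eta^T}{f(\eta)g'(\eta)},\tag{1}$$
summing in order of increasing $|\eta|$. Let $\tilde\Gamma$ be built from an independent copy $(\tilde f,\tilde g)$. On $\mathcal H=\ell^2\oplus\ell^2$, set
$$G(y,\tilde y)=\sum_{k\ge0}\Big((\Gamma y)_kz^{-k-1}+(\tilde\Gamma\tilde y)_kz^{k+1}\Big)\in\ell^2(\mathbb Z).$$
Thus $G$ has the singular values of $\Gamma\oplus\tilde\Gamma$, and its row of index $0$ vanishes. This section proves that $G$ describes the whole spectrum of $J^\dagger$.

**Theorem III.1.** *The series (1) converges almost surely in $\|\cdot\|_{6/5}$, and*
$$\big(n^{-1}\lambda_i(J^\dagger)\big)_{i\ge1}\ \longrightarrow\ \big(\sigma_i(G)^2\big)_{i\ge1}$$
*in law in $\ell^1$. In particular, $n^{-1}\operatorname{tr}J^\dagger\to\|\Gamma\|_2^2+\|\tilde\Gamma\|_2^2$ in law.*

Three lemmas are needed. The first inverts $A$. For finite sequences, a tilde denotes reversal. Put $r_\eta=1/(s(\eta)h'(\eta))$, and define $\tilde r_\eta$ from $\tilde s,\tilde h$ in the same way. For $y=(y_0,\dots,y_{N+L})$, let
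$$\phi_y(z)=\sum_{h(\eta)=0,\ |\eta|<1}\frac{r_\eta\,y(\eta)}{z-\eta}+\sum_{\tilde h(\eta)=0,\ |\eta|<1}\frac{\tilde r_\eta\,\tilde y(\eta)}{z^{-1}-\eta}.\tag{2}$$

**Lemma III.2.** *The map $Ry=(y/h,0)+\phi_y\,u$ is a right inverse of $A$. Moreover, $\|1/h\|_{L^2}\to0$ in probability.*

*Proof.* We have $(y/sh)(z)=(\tilde y/\tilde s\tilde h)(1/z)$. Hence $\phi_y$ has the same principal part as $y/sh$ at every zero of $h$. It has no other poles and is bounded at infinity. So $a=y/h-s\phi_y$ and $b=h\phi_y$ are polynomials of degrees at most $N$ and $L$, and $ah+sb=y$.

By the Salem-Zygmund bound [19], the maximum of $|h'|$ on the circle is $O(L^{3/2}\sqrt{\log L})$, hence at most $L^{7/4}$, with probability tending to one. On a grid of spacing $L^{-11/4}$, the probability that $|h|\le2/L$ at some point is at most $CL^{11/4}L^{-3}$. Thus $|h|\ge1/L$ on the circle with probability tending to one. In that case $\int|h|^{-2}\le L^{1/2}\int|h|^{-3/2}$, and the right side has mean $O(L^{-1/4})$. ∎

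The second lemma controls the zeros near the circle. It also covers $N=L=\infty$, meaning $(s,h)=(f,g)$ and $y\in\ell^2$. For $j\ge0$, let
$$\mathcal A_j=\{z:2^j\le\kappa(z)<2^{j+1}\},\qquad L_j=\min(2^j,L),\qquad N_j=\min(2^j,N).$$
Cut the annulus $\mathcal A_j$ into $L_j$ equal sectors, called *cells*. Put $\delta_j=2^{-j/8}$ if $2^j\le N^{9/8}$, and $\delta_j=1$ otherwise. For Gaussian symbols put $\delta_j=0$ instead. A zero $\eta\in\mathcal A_j$ of $h$ is *bad* if $|s(\eta)|\le\delta_j$, and *good* otherwise.

**Lemma III.3.** *The following hold uniformly in $j,L,N$.*

*(a) Each moment of the number of zeros of $h$ in a cell is bounded.*

*(b) The expected number of bad zeros in $\mathcal A_j$ is at most $C2^{-j/9}$.*

*(c) Let $e_z$ be a Hilbert space valued function of $(z,s,h)$ satisfying $\mathsf E[\|e_z\|^{21}\mid h(z)=0]^{1/21}\le\alpha2^{j/2}$ on $\mathcal A_j$. Put*
$$w_\eta=N_j^{1/2}|r_\eta|\,\|e_\eta\|,\qquad T_Sy=\sum_{\eta\in S}r_\eta\,y(\eta)\,e_\eta .$$
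*Then*
$$\mathsf E\sum_\eta w_\eta^{3/2}\le C\alpha^{3/2}(2^jL_j)^{-1/4},\qquad \mathsf E\max_S\|T_S\|_{6/5}^{6/5}\le C\alpha^{6/5}2^{-j/5},\tag{3}$$
*where $\eta$ ranges over the good zeros in $\mathcal A_j$, and $S$ over sets of such zeros.*

*Proof.* Appendix A contains the proof. ∎

Take $e_z=v_z$. There are almost surely finitely many bad zeros, and the norms of the good parts are summable over $j$ by (3). This proves the convergence of (1).

For the third lemma, we place all lengths on one probability space. Let $X=(x_{ik})$, with $1\le i\le m$ and $k\in\mathbb Z$, have i.i.d. entries distributed as $\xi$, independent of $f,g,\tilde f,\tilde g$. Partition $\{0,\dots,N\}$ into blocks according to the nearest of $0,k_1,\dots,k_m,N$. Set $s_k=f_k$ in the first block, $s_{N-k}=\tilde f_k$ in the last, and $s_{k_i-k}=x_{ik}$ in the block around $k_i$. Fill the two halves of $h$ from $g$ and $\tilde g$ in the same way.

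Embed $y$ isometrically in $\mathcal H$ as its first half and its reversed second half, and extend operators by zero. Let $F(a,b)=-(a_{k_i})_{i\le m}$, so that $Fu=d:=(x_{i0})_{i\le m}$. Given $G$, the series defining $XG$ converges in mean square.

**Lemma III.4.** *In probability,*
$$\|n^{-1}R^*R-G^*G\|_1\to0,\quad n^{-1}\|u^*R\|\to0,\quad n^{-1}\|u\|^2\to1,\quad \|FR-XG\|\to0.$$

*Proof.* Regard each term of $R$ as a pair of functions on the circle, and let $F$ act on Fourier coefficients. The map $y\mapsto y/h$ has Hilbert-Schmidt norm at most $\sqrt n\,\|1/h\|_{L^2}$, and each of its rows has norm at most $\|1/h\|_{L^2}$. By Lemma III.2 it can be discarded.

Next apply Lemma III.3(c) with each of
$$e_z=\frac{n^{-1/2}u(\cdot)}{\cdot-z},\qquad e_z=\sum_{k\ge0}s_{k_i+1+k}z^k .$$
The second is the coefficient of index $k_i$ of $s(\cdot)/(\cdot-z)$. Both satisfy the hypothesis with $\alpha=C$. This follows from sub-Gaussian moment bounds and Minkowski's inequality, because conditioning on $h(z)=0$ leaves $h$ centered Gaussian and only decreases its variances. The reversed sequences have the same law, so the second sum in (2) obeys the same estimates.

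Together with Lemma III.3(b), this shows that the zeros with $\kappa\ge2^j$ contribute to $n^{-1/2}R$ and to $FR$ an amount that tends to zero in probability, in $\|\cdot\|_2$, as $j\to\infty$. The convergence is uniform in the lengths. The same is true of $G$ and $XG$. It is therefore enough to prove the lemma with all sums restricted to $\kappa<2^j$, for a fixed $j$.

Each Fourier coefficient of $n^{-1}(|s|^2+|h|^2)-1$ has mean zero and variance $O(1/n)$. Every subsequence thus has a further subsequence along which, almost surely:

- the density $n^{-1}(|s|^2+|h|^2)$ converges weakly to $1$;
- $s,h,\tilde s,\tilde h$ converge locally uniformly in the disc to $f,g,\tilde f,\tilde g$;
- the power series formed by the symbols on either side of each pilot converge locally uniformly to those formed from $X$.

The finitely many zeros of $g$ with $\kappa\le2^j$ are simple, lie off the boundary, and are not zeros of $f$. By Hurwitz's theorem the corresponding zeros of $h$ converge, as do their weights $r_\eta$. The functionals $y\mapsto y(\eta)$ converge in norm, and the functions $1/(z-\eta)$ converge uniformly on the circle. The reversed sum behaves likewise. This gives the fourth limit.

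The first three follow from
$$n^{-1}\langle\phi u,\psi u\rangle=\int\phi\bar\psi\,\frac{|s|^2+|h|^2}{n},$$
since every term in (2) has mean zero on the circle. ∎

*Proof for Theorem III.1.* We have $A^\dagger=(I-uu^*/\|u\|^2)R$. The nonzero eigenvalues of $J^\dagger=A^\dagger(A^\dagger)^*$ are therefore those of
$$R^*R-\frac{R^*uu^*R}{\|u\|^2}.$$
Divided by $n$, this converges in trace norm to $G^*G$ by Lemma III.4. Theorem II.3 gives convergence of the eigenvalues in $\ell^1$. ∎

*Remark.* If $h$ is known, the CRB for the symbols has trace at most $(N+1)\|1/h\|_{L^2}^2=o(n)$. The whole leading term is thus the cost of not knowing the channel.

*Remark.* The square Sylvester matrix $\mathcal S$ is the restriction of $A$ to $\deg a<N$ and $\deg b<L$. Its inverse is given by Lemma III.2 with $\phi_y-\phi_y(\infty)$ in place of $\phi_y$. This changes the second sum in (2) to $\sum\tilde r_\eta\check y(\eta)/(1-\eta z)$, where $\check y=(y_{N+L-1},\dots,y_0)$. The same proof applies and gives
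$$\sqrt n\,\sigma_{\min}(\mathcal S)\longrightarrow\frac1{\max(\|\Gamma\|,\|\tilde\Gamma\|)}\quad\text{in law}.$$

## IV. Pilot Symbols Compared with the Best Constraints

We first find the joint limit of $\mathrm{OPT}_m$ and $\mathrm{PIL}_m$ for fixed $m$, and then evaluate it for large $m$.

### A. A Fixed Number of Constraints

Write $d^\dagger=d^*/\|d\|^2$, and let $Q$ be the orthogonal projector onto $\{y\in\mathcal H:XGy\in\mathbb Cd\}$.

**Theorem IV.1.** *The pair $n^{-1}(\mathrm{OPT}_m,\mathrm{PIL}_m)$ converges in law to $(\mathsf{opt}_m,\mathsf{pil}_m)$, where*
$$\mathsf{opt}_m=\sum_{i\ge m}\sigma_i(G)^2,\qquad \mathsf{pil}_m=\|GQ\|_2^2+\|d^\dagger XGQ\|^2 .$$
*For one pilot, $\mathsf E[\mathsf{pil}_1/\mathsf{opt}_1]=1+\mathsf E|\xi|^{-2}$.*

*Proof.* The proof of Theorem III.1 gives $n^{-1}\mathrm{OPT}_m\to\mathsf{opt}_m$ in probability.

A vector $Ry+tu$ lies in $\ker F$ exactly when $FRy\in\mathbb Cd$ and $t=-d^\dagger FRy$. Let $Q_n$ project onto the set of such $y$. The trace of the CRB is the squared Hilbert-Schmidt norm of the inverse of $A|_{\ker F}$, so
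$$\mathrm{PIL}_m=\|(R-ud^\dagger FR)Q_n\|_2^2 .$$
If $XG$ has rank $m$, then $Q_n\to Q$ in norm. Expanding the square and using Lemma III.4 then gives the limit.

To check the rank, note that $G$ almost surely has infinite rank by Theorem IV.3 below, whose proof does not use the present theorem. Condition on $G$ and on the earlier rows of $XG$. By Baire's theorem, some bounded functional vanishes on those rows and is nonzero on infinitely many rows of $G$. Its value on the next row of $XG$ is a series $\sum_ka_kx_{ik}$ with infinitely many $a_k\neq0$. Lévy's theorem [20] says that a convergent independent series has no atoms if the product of the largest atoms of its terms is zero. The next row is therefore almost surely outside the span of the earlier ones.

For $m=1$ we have $Q=I$ and $\mathsf{pil}_1=\|G\|_2^2+\|XG\|^2/|x_{10}|^2$. Row $0$ of $G$ vanishes, so $x_{10}$ is independent of $(G,XG)$. Finally, $\mathsf E[\|XG\|^2\mid G]=\|G\|_2^2$. ∎

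### B. Scattered Pilots Lose a Factor $\pi^2/4$

As $m$ grows, both limits become deterministic to leading order.

**Theorem IV.2.** *There is a constant $\beta\in(0,\infty)$, the same for every admissible symbol law, such that*
$$m\cdot\mathsf{opt}_m\to\beta^2,\qquad m\cdot\mathsf{pil}_m\to\frac{\pi^2}{4}\,\beta^2$$
*in probability as $m\to\infty$.*

This rests on a spectral law for $G$, which says that $\sigma_i(G)\sim\beta/i$.

**Theorem IV.3.** *There is a constant $\beta\in(0,\infty)$, independent of the symbol law, such that $t\,\mathcal N(t;G)\to\beta$ in probability as $t\to0$. Also, $\mathsf E\,\mathcal N(t;G)\le C(1+1/t)$ for all $t>0$.*

*Proof.* Appendix B contains the proof. ∎

*Proof for Theorem IV.2.* Put $\Sigma=G^*G$. As $m\to\infty$ and $\varepsilon\to0$, Theorem IV.3 gives, in probability,
$$m\cdot\mathsf{opt}_m=\int_0^\infty2x\Big(\frac{\mathcal N(x/m;G)-m+1}{m}\Big)_+dx\ \to\ \int_0^\beta2(\beta-x)\,dx=\beta^2,$$
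$$\varepsilon\operatorname{tr}\Sigma(\Sigma+\varepsilon^2)^{-1}=\int_0^\infty\frac{2x\,\varepsilon\,\mathcal N(\varepsilon x;G)}{(1+x^2)^2}\,dx\ \to\ \frac{\pi\beta}{2}.\tag{4}$$
Indeed, monotonicity makes the integrands converge uniformly on compact subintervals of $(0,\infty)$. The first vanishes beyond $2\beta$ with probability tending to one. The expectation bound and Markov's inequality control the remaining tails.

Define $\gamma>0$ by
$$\operatorname{tr}\Theta=m,\qquad\text{where }\Theta=\Sigma(\Sigma+\gamma)^{-1}.$$
By (4), $m^2\gamma\to\pi^2\beta^2/4$. It remains to show that $\mathsf{pil}_m/(m\gamma)\to1$.

Fix a large constant $K$. With probability tending to one,
$$\lambda_{2m}(\Sigma)\ge c\gamma,\qquad \operatorname{tr}\Sigma(\Sigma+K^2\gamma)^{-1}\le2m/K .$$
Condition on such a $G$. Write the rows of $XG$ as $z_i^*$, so that $\mathsf Ez_iz_i^*=\Sigma$.

The vectors $(\bar d_i,(\Sigma+K^2\gamma)^{-1/2}z_i)$ have covariance $1\oplus\Sigma(\Sigma+K^2\gamma)^{-1}$. Let $\mathcal E_i$ be the event that their sample covariance, with the $i$th vector omitted, is within $1/2$ of this covariance. For large $K$, Theorem II.4(b) gives $\mathsf P(\mathcal E_i)\ge1-e^{-cm}$. On $\mathcal E_i$, testing against $(t,(\Sigma+K^2\gamma)^{1/2}y)$ shows that
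$$td_l+z_l^*y=0\ \text{ for all }l\ne i\quad\Longrightarrow\quad|t|^2+\|Gy\|^2\le K^2\gamma\|y\|^2.\tag{5}$$

Let $Q_0$ project onto the orthogonal complement of all the $z_l$, and $Q_i$ onto that of all except $z_i$. Put $\tau=\operatorname{tr}\Sigma Q_0$ and $\omega=\operatorname{tr}\Theta Q_0$. The range of $Q_0$ has codimension $m$, so
$$\tau\ge m\lambda_{2m}(\Sigma)\ge cm\gamma,\qquad \omega\ge m\lambda_{2m}(\Theta)\ge cm .$$
Both $Q-Q_0$ and $Q_i-Q_0$ are rank-one projectors. On $\mathcal E_i$, (5) therefore gives
$$\mathsf{pil}_m=\tau+O(\gamma),\qquad\operatorname{tr}\Sigma Q_i=\tau+O(\gamma),\qquad\operatorname{tr}\Theta Q_i=\omega+O(1).\tag{6}$$

The vectors $Q_iz_i/(z_i^*Q_iz_i)$ form the basis dual to the $z_i$ in their span. Hence $I-Q_0=\sum_iQ_iz_iz_i^*/(z_i^*Q_iz_i)$. Multiply by $I-\Theta$ and take the trace. Since $\operatorname{tr}\Theta=m$, we obtain
$$\omega=\sum_{i=1}^m\frac{z_i^*(I-\Theta)Q_iz_i}{z_i^*Q_iz_i}.\tag{7}$$

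The numerator and denominator are quadratic forms in the $i$th row of $X$, with matrices
$$W=G(I-\Theta)Q_iG^*,\qquad W'=GQ_iG^*.$$
These matrices and the event $\mathcal E_i$ are independent of that row. Their traces are $\gamma\operatorname{tr}\Theta Q_i$ and $\operatorname{tr}\Sigma Q_i$. We have $\|G(I-\Theta)\|_2^2\le m\gamma$, and on $\mathcal E_i$ also $\|GQ_i\|^2\le K^2\gamma$. Thus
$$\|W\|_2^2\le K^2m\gamma^2\le\frac Cm(\operatorname{tr}W)^2,\qquad\|W'\|_2^2\le K^2\gamma\operatorname{tr}W'\le\frac Cm(\operatorname{tr}W')^2 .$$

By Theorem II.4(a), each form has relative deviation from its trace above $m^{-1/8}$ with probability $O(m^{-3/2})$. A union bound and (6) turn (7) into
$$\omega=(1+o(1))\,\frac{m\gamma\,\omega}{\tau}$$
with probability tending to one. Hence $\tau/(m\gamma)\to1$, and (6) completes the proof. ∎

## V. Conclusions and Discussions

For long random sequences, the Moore-Penrose CRB of blind channel estimation is governed by two random Hankel operators, one for each end of the block. Their combined singular values decay like $\beta/i$. The best $m$ constraints therefore give a bound of about $\beta^2n/m$ on the total variance. Those constraints depend on the true parameter. Scattered pilots need no such knowledge and lose 3.92 dB, whatever the admissible constellation.

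The limits are iterated: the lengths grow first, and $m$ afterwards. We do not treat $m$ comparable to $L$, clustered pilots, or real constellations such as BPSK. We also have no closed form for $\beta$, although it cancels in the comparison of pilots with the best constraints.

## Appendix A: Proof for Lemma III.3

The annulus $\mathcal A_j$ has area at most $C2^{-j}$. On it,
$$2^{-j-2}\le1-|z|\le2^{-j},\qquad \mathsf E|h(z)|^2\asymp L_j,\qquad\mathsf E|h'(z)|^2\le CL_j^3.\tag{8}$$

**Zeros in a cell.** Cover the cell by boundedly many discs of radius $\rho=1/(32L_j)$ centered in it. On each doubled disc, $h$ has variance at most $CL_j$. By Jensen's formula, the number $\nu$ of zeros in the disc centered at $z$ satisfies
$$\nu\log2\le C+\frac1{2\pi}\int_0^{2\pi}\log|\hat h(z+2\rho e^{it})|\,dt-\log|\hat h(z)|,$$
where $\hat h$ is $h$ divided by its standard deviation. The log-modulus of a standard complex Gaussian has all moments finite. Minkowski's inequality proves (a).

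**Small values of $s$.** We claim that
$$\mathsf P(|s(z)|\le\delta)\le C\delta^2/N_j\qquad(z\in\mathcal A_j,\ \delta\ge\delta_j).\tag{9}$$
This is immediate for Gaussian symbols. For other symbols it is trivial when $j$ is bounded, so let $j$ be large.

With $\varphi(t)=\mathsf Ee^{i\operatorname{Re}(t\xi)}$, Esseen's inequality [21, Lemma 7.17] gives
$$\mathsf P(|s(z)|\le\delta)\le C\delta^2\int_{|t|\le1/\delta}\prod_{k\le N_j}|\varphi(tz^k)|\,d^2t .$$
For some $t_0\in(0,1]$ we have $|\varphi(t)|\le e^{-|t|^2/8}$ when $|t|\le t_0$. Since $|z|^k\ge1/2$ for $k\le N_j$, this region contributes at most $C/N_j$ to the integral. That proves (9) for $\delta\ge1/t_0$, and by monotonicity for $\delta\geq1$.

It remains to treat $t_0\le|t|\le2^{j/8}$ when $N_j\ge2^{8j/9}$. Let $\zeta_1,\zeta_2$ be independent differences of two independent symbols. Because $\mathsf E\xi^2=0$, there is an event $\mathcal E$ of positive probability on which the real-linear map
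$$t\mapsto(\operatorname{Re}t\zeta_1,\operatorname{Re}t\zeta_2)$$
and its inverse both have norm at most $C$. Let $\Lambda$ be the preimage of $(2\pi\mathbb Z)^2$. From $|\varphi(t)|^2=\mathsf E\cos\operatorname{Re}(t\zeta_1)$ we get
$$|\varphi(t)|\le\exp\big(-c\,\mathsf E[1_{\mathcal E}\operatorname{dist}(t,\Lambda)^2]\big).$$

On $\mathcal E$, the lattice $\Lambda$ has at most $C|t|^2=o(N_j)$ points of modulus at most $2|t|$. The moduli $|tz^k|$, $k\le N_j$, are separated by at least $c|t|2^{-j}$. Count how many of them can lie near the modulus of a lattice point. This shows that at least half of the points $tz^k$ are at distance at least $cN_j2^{-j}/|t|$ from $\Lambda$. Consequently
$$\prod_{k\le N_j}|\varphi(tz^k)|\le\exp\big(-cN_j^32^{-2j}|t|^{-2}\big)\le\exp(-c2^{5j/12}).$$
The integral of this over $|t|\le2^{j/8}$ is at most $C/N_j$, which proves (9).

**Weighted counts.** By Theorem II.2, (8) and (9), the expected number of bad zeros is at most
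$$C2^{-j}L_j^2\delta_j^2/N_j\le C2^{-j}N_j\delta_j^2\le C2^{-j/9}.$$
This proves (b).

Integrating (9) shows that $N_j^{1/2}|s(z)|^{-1}1_{\{|s(z)|>\delta_j\}}$ is bounded in $L^{7/4}$. Apply Theorem II.2, and then Hölder's inequality with exponents $14,\,7/6,\,14$ to the factors involving $h'$, $s$ and $e_z$. This yields
$$\mathsf E\sum_\eta w_\eta^{3/2}\le C\,2^{-j}\,L_j^{-1}\,L_j^{3/4}\,(\alpha2^{j/2})^{3/2},$$
which is the first bound in (3).

**Operator norms.** For $y$ of degree at most $N+L$, the cells $I$ satisfy
$$\sum_I\sup_{z\in I}|y(z)|^2\le CN_j\|y\|^2.\tag{10}$$
To see this, choose one point in each cell and bound $|y|^2$ there by its mean over a disc of radius $1/(8N_j)$. The discs have bounded overlap and lie in an annulus of width at most $C/N_j$. On every circle in that annulus the mean of $|y|^2$ is at most $C\|y\|^2$. Indeed, the radius is below $1$ if $2^j\le N$, and is otherwise at most $1+1/(8N)$, while $\deg y\le2N$.

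Let $W_I$ be the sum of $w_\eta$ over the good zeros in $I$. For any scalars $a_I$,
$$\Big\|\sum_Ia_IT_{S\cap I}\Big\|_p^p\le C\sum_I|a_I|^pW_I^p\qquad(p=1,2).$$
For $p=1$ this follows from the triangle inequality and (10). For $p=2$, apply (10) and Cauchy-Schwarz to each output coordinate, and sum over coordinates by Minkowski's inequality. Complex interpolation of Schatten classes [22] extends the bound to $p=6/5$.

If $\nu_I$ counts the zeros in $I$, then $W_I^{6/5}\le\nu_I^{2/5}(\sum_{\eta\in I}w_\eta^{3/2})^{4/5}$. By Hölder's inequality and (a),
$$\mathsf E\sum_IW_I^{6/5}\le(CL_j)^{1/5}\big(C\alpha^{3/2}(2^jL_j)^{-1/4}\big)^{4/5}\le C\alpha^{6/5}2^{-j/5}.$$
The numbers $W_I$ do not depend on $S$, so the second bound in (3) follows. ∎

## Appendix B: Proof for Theorem IV.3

It suffices to treat $\Gamma$, with $\beta/2$ in place of $\beta$. Here $(s,h)=(f,g)$ and $e_z=v_z$. Let $M\to\infty$ through the integers, and fix $\delta\in(0,1)$.

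**Step 1: Reduction to a band of zeros.** For $D\ge1$, let $\mathcal B$ be the set of zeros with $M/D\le\kappa<DM$. The bad zeros and the zeros with $\kappa<M/D$ contribute an operator of expected rank at most $C(1+M/D)$. By (3) and Minkowski's inequality, the good zeros with $\kappa\ge DM$ contribute an operator $T$ with $\mathsf E\|MT\|_{6/5}^{6/5}\le CMD^{-1/5}$. Therefore
$$\mathsf E\,\mathcal N(t;M\Gamma-MT_{\mathcal B})\le C\big(1+M/D+t^{-6/5}MD^{-1/5}\big).\tag{11}$$
Taking $D=t=1$, so that $\mathcal B$ is empty, proves the expectation bound of the theorem. Now choose $D$ so large that, for large $M$,
$$\mathcal N(\delta/2;M\Gamma-MT_{\mathcal B})\le\delta M/2$$
with probability at least $1-\delta/2$.

**Step 2: Reduction to blocks.** Write $MT_{\mathcal B}=V\Delta V^T$, where $V$ has columns $v_\eta/\|v_\eta\|$ and $\Delta=\operatorname{diag}(M\kappa(\eta)r_\eta)$. By polar decomposition, its nonzero singular values are those of $H\Delta H^T$, where $H=(V^*V)^{1/2}$.

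Fix an integer $K\ge2$ and cut the band into $q=\lfloor M/K\rfloor$ equal sectors. Let $H_0$ be the square root of the corresponding block diagonal part of $H^2$, and put $T_0=H_0\Delta H_0^T$. The entries of $H^2$ satisfy
$$|(H^2)_{\eta\eta'}|=\frac{(\kappa(\eta)\kappa(\eta'))^{-1/2}}{|1-\bar\eta\eta'|}\le\frac{C_D}{1+M|\arg(\eta'/\eta)|}.$$
Cut each sector into $K$ equal pieces. By Lemma III.3(a), the number of zeros in a piece has fourth moment at most $C_D$. Hence
$$\mathsf E\|H-H_0\|_4^4\le\mathsf E\|H^2-H_0^2\|_2^2\le C_D\,q\sum_{a=1}^K\sum_{b\ge0}(a+b)^{-2}\le C_DM\frac{\log K}{K}.$$

Also $\|H\|_2^2=\|H_0\|_2^2=|\mathcal B|$, which has mean at most $C_DM$. With probability tending to one, $\mathcal B$ contains no bad zero. The good zeros contribute at most $C_DM$ to the mean of $\|\Delta\|_{3/2}^{3/2}$, by (3).

Apply Theorem II.3 and $\sigma_k(\cdot)\le k^{-1/p}\|\cdot\|_p$ to the two terms of
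$$H\Delta H^T-T_0=(H-H_0)\Delta H^T+H_0\Delta(H-H_0)^T .$$
This gives
$$\sigma_{6k}(H\Delta H^T-T_0)\le2k^{-1/4-2/3-1/2}\,\|H-H_0\|_4\,\|\Delta\|_{3/2}\,|\mathcal B|^{1/2}.$$
Take $k=\lfloor\delta M/12\rfloor$. With probability at least $1-\delta/2$, the right side is at most $C_{D,\delta}(\log K/K)^{1/4}$. Choose $K$ to make this at most $\delta/2$. For large $M$, we then have with probability at least $1-\delta$, for all $t>\delta$,
$$\mathcal N(t+\delta;T_0)-\delta M\le\mathcal N(t;M\Gamma)\le\mathcal N(t-\delta;T_0)+\delta M.\tag{12}$$

**Step 3: A law of large numbers for the blocks.** Take a sector beginning at an angle $\vartheta$, which may depend on $M$. For $\operatorname{Re}w>0$, set
$$f_M(w)=M^{-1/2}f(e^{i\vartheta-w/M}),\qquad g_M(w)=M^{-1/2}g(e^{i\vartheta-w/M}).$$
These functions have locally bounded variances, so they are tight for locally uniform convergence. Their pseudo-covariances vanish. By Lindeberg's theorem they converge to independent Gaussian analytic functions $f_\infty,g_\infty$ with covariance $1/(w+\bar w')$.

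The rescaled sector converges to the rectangle
$$1/(2D)\le\operatorname{Re}w\le D/2,\qquad-2\pi K\le\operatorname{Im}w\le0.$$
Almost surely the zeros of $g_\infty$ there are simple, lie off the boundary, and are not zeros of $f_\infty$. By Hurwitz's theorem, the blocks of $H_0^2$ and $-e^{-i\vartheta}\Delta$ converge jointly in law, up to ordering, to
$$\left(\frac{2\sqrt{\operatorname{Re}w\operatorname{Re}w'}}{\bar w+w'}\right)_{w,w'},\qquad\operatorname{diag}\left(\frac1{2\operatorname{Re}w\;f_\infty(w)g_\infty'(w)}\right),$$
indexed by those zeros. The singular values of the block of $T_0$ thus have a limit law that depends on neither $\vartheta$ nor the symbol law.

For two sectors at angular distance at least $M^{-1/2}$, the cross-covariances of the rescaled functions are $O(M^{-1/2})$. The same argument shows that the two blocks are asymptotically independent. Such pairs make up a fraction $1-o(1)$ of all pairs, and the block sizes have bounded fourth moments.

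It follows that, for all but countably many $t$, the mean of $M^{-1}\mathcal N(t;T_0)$ converges and its variance tends to zero. The limit $\mathcal F_\delta(t)$ is deterministic and nonincreasing, and it depends only on $t$, $D$ and $K$.

**Step 4: Existence and universality.** By Helly's theorem, $\mathcal F_\delta$ converges along some sequence $\delta\to0$ to a nonincreasing function $\mathcal F$. This function is finite by (12) and the expectation bound. At a continuity point $t_1$ of $\mathcal F$, (12) gives
$$M^{-1}\mathcal N(t_1/M;\Gamma)\to\mathcal F(t_1)$$
in probability. By monotonicity, $t\,\mathcal N(t;\Gamma)\to t_1\mathcal F(t_1)=:\beta/2$. Given two symbol laws, $D$ and $K$ can be chosen to serve both, so they have the same $\beta$.

**Step 5: Positivity.** By Step 4 we may take Gaussian symbols, so that every zero is good. Suppose that $\beta=0$.

Let $\Pi$ project onto the coordinates $M,\dots,2M-1$, and put $\Gamma_M=\Pi\Gamma\Pi$. Apply (3) with $e_z=\Pi v_z$ and $\alpha=\sqrt2\exp(-M2^{-j-2})$, and sum over $j$ by Minkowski's inequality. This gives
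$$\mathsf E\|\Gamma_M\|_{6/5}^{6/5}\le CM^{-1/5}.$$
Split the singular values of $\Gamma_M$ at $\varepsilon/M$. By Hölder's inequality,
$$\mathsf E\|\Gamma_M\|_1\le\varepsilon+C\Big(\mathsf E\min\{1,M^{-1}\mathcal N(\varepsilon/M;\Gamma)\}\Big)^{1/6}.$$
Since $\beta=0$ and $\varepsilon$ is arbitrary, $\mathsf E\|\Gamma_M\|_1\to0$.

Let $p_0,\dots,p_{M-1}$ be the orthonormal discrete Fourier basis of the range of $\Pi$, with $p_0$ constant and positive. Put $Y_a=p_a^T\Gamma p_a$. Rotation invariance of $(f,g)$ shows that the $|Y_a|$ are identically distributed. Moreover $\sum_a|Y_a|^p\le\|\Gamma_M\|_p^p$ for $p\ge1$. Thus $MY_0$ tends to zero in $L^1$ and is bounded in $L^{6/5}$, so it tends to zero in $L^{8/7}$. The variable
$$Z=\Big(\sum_{0\le a<M}f_a\Big)\Big(\sum_{M\le b<4M}g_b\Big)$$
has $L^8$ norm at most $CM$. Hence $\mathsf E[Y_0Z]\to0$.

We now compute this expectation directly. The entries of $\Gamma$ are $\Gamma_{il}=\mu_{i+l}$, where $\mu_k=\sum_\eta r_\eta\eta^k$. Gaussian regression gives
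$$\mathsf E\frac{f_a}{f(z)}=\frac{\bar z^a}{\kappa(z)},\qquad\mathsf E\big[g_b\overline{g'(z)}\mid g(z)=0\big]=b\bar z^{b-1}-\kappa(z)z\bar z^b .$$
Theorem II.2 applies to $\mu_kf_ag_b$, because by (8) the absolute contribution of $\mathcal A_j$ has mean $O(2^{-j})$. After the angular integration, the result is zero unless $a+b=k+1$. In that case, with $x=|z|^2$,
$$\mathsf E[\mu_kf_ag_b]=\int_0^1\big(b(1-x)^2x^k-(1-x)x^{k+1}\big)\,dx=\frac{b-a}{(k+1)(k+2)(k+3)}.$$

For $2M\le k\le4M-2$ and $0\le a<M$, the index $b=k+1-a$ lies in $[M,4M)$. Summing over $a$ gives $\mathsf E[\mu_kZ]\ge M^2/(5M)^3$. Since $Y_0=M^{-1}\sum_{M\le i,l<2M}\mu_{i+l}$, we conclude that $\mathsf E[Y_0Z]\ge1/125$ for every $M$. This contradiction proves $\beta>0$. ∎
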